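# Computing Reachable Blocks and Principals of Compositional Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the behavioural relations for which the reachable part of a finite quotient of a symbolic transition system can be computed. Lee and Yannakakis compute the reachable blocks of bisimilarity. Ganty, Manini and Ranzato compute the reachable principals of the simulation preorder and prove that its reachable blocks cannot be computed. We show that both positive results are extremal among the relations that satisfy four mild compositionality conditions. On finite state processes without silent steps, such a preorder with computable reachable principals must be included in the simulation preorder, and such an equivalence with computable reachable blocks must be bisimilarity. With silent steps, the limits are weak simulation and weak bisimilarity. Beyond these limits the problem is undecidable, and NL-complete on finite systems, even for one fixed quotient supplied with the input. For simulation itself, we determine the best computable overapproximation of the reachable blocks of a finite partition, up to bisimilarity of the reachable part.

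**Keywords.** Reachability, Simulation, Bisimulation, Process Semantics, Region Algebra, Undecidability.

## 1 Introduction

Given a transition system and a behavioural preorder with finitely many equivalence classes on it, we ask which classes (*blocks*) and which upward closures of classes (*principals*) contain a reachable state. The system may be infinite and is accessed through operations on sets of states.

Lee and Yannakakis [11] solve this problem for bisimilarity. For simulation, Ganty, Manini and Ranzato [4] give algorithms for the principals but prove block reachability undecidable, even with two blocks. They leave other behavioural relations as future work. We treat all compositional relations at once and show that neither positive result extends to a coarser one.

**Contributions.** Section 3 defines *compositional semantics*. These are the preorders that contain bisimilarity, ignore a dominated branch of a choice, survive the insertion of a fresh test action, and preserve enabled actions. They include the usual semantics of the linear time–branching time spectrum.

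Our main result is Theorem 4.2. If principal reachability is decidable for a compositional semantics, then on finite state processes the semantics is included in the weak simulation preorder. If it is an equivalence, it is included in weak bisimilarity.

For standard operators and no silent steps this takes a simple form. Consider the congruences for prefixing, choice, relabeling and CSP parallel composition that contain bisimilarity. Every one with decidable block reachability agrees on finite state processes with bisimilarity or with the universal relation (Corollary 4.3).

Under one more condition, faithfulness, we obtain an exact AC⁰ versus NL-complete dichotomy for finite systems with boundedly many blocks (Theorem 4.4). For $n$-nested simulation, block reachability becomes undecidable at exactly $n+1$ blocks (Theorem 4.7).

Section 5 returns to simulation. A finite 2-nested simulation partition suffices to compute the reachable simulation blocks, while finiteness for all the coarser semantics on our list does not. We also tighten the overapproximation of [4] and prove the result optimal up to bisimilarity of the reachable part.

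**Applications.** Our results classify the standard semantics as follows, when the finite partition is given (Corollary 4.5). The negative entries also apply to algorithms that must compute the partition themselves.

| Semantics | Reachable principals | Reachable blocks |
|---|---|---|
| trace, completed trace, failures, readiness, failure trace, ready trace, possible worlds, impossible futures, possible futures | undecidable | undecidable |
| simulation; complete, ready and $n$-nested simulation | decidable | undecidable |
| coupled similarity (as an equivalence) | undecidable | undecidable |
| strong, branching and weak bisimilarity | decidable | decidable |

**Related Work.** The closest results are Theorems 3.5 and 3.8 of [4]. They prove undecidability and NL-hardness for simulation blocks, and membership in L for two bisimulation blocks. We reuse their idea of hiding a computation inside one block.

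Henzinger, Majumdar and Raskin [8] show that reachability of an *observable* is decidable when trace equivalence, or certain coarser equivalences, has finite index. Blocks and principals need not be observables.

Kučera [9] shows, for each equivalence of van Glabbeek's hierarchy except bisimilarity, that a process equivalent to a finite one can reach infinitely many classes. Thus it was known that these particular equivalences do not preserve reachable classes. Kučera and Schnoebelen [10] give a generic method for comparing infinite systems with finite specifications. We know of no earlier characterization of the semantics with a decidable reachable problem.

Recovering labeled transitions from unlabeled ones through fresh actions is the idea behind barbed congruence [12], and we adapt it in Lemma 4.1. The dominated branches are the "little brothers" of [2]. Proofs not given in the text are in the appendix.

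## 2 Background

**Systems and Processes.** Fix a countably infinite set $\mathit{Act}$ of visible labels and a silent label $\tau\notin\mathit{Act}$. A system $G=(\Sigma,I,L,\to)$ has a countable set of states $\Sigma$, initial states $I$, and a finite label set $L\subseteq \mathit{Act}\cup\{\tau\}$. The operators $\mathsf{pre}_a$, $\mathsf{pre}$ and $\mathsf{post}$ are as usual. A set is *reachable* if it meets $\mathsf{post}^*(I)$.

We write $x\overset{w}{\Rightarrow}y$ if the visible labels of some path from $x$ to $y$ spell $w$. A state $x$ *offers* $a\in\mathit{Act}$ if $x\overset{a}{\Rightarrow}y$ for some $y$.

A *process* is a state of a system. It is *finite state* if it reaches finitely many states. A label is *fresh* for it if the label is visible and occurs on no transition it can reach. A *guarded sum* $a_1.p_1+\dots+a_k.p_k$, with visible $a_i$, is a new state with an $a_i$-transition to each $p_i$. The empty sum is $0$, and $a$ abbreviates $a.0$.

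**Simulations.** A relation $Z$ is a *simulation* if $x\,Z\,y$ and $x\xrightarrow{a}x'$ imply $y\xrightarrow{a}y'$ for some $y'$ with $x'\,Z\,y'$. For a *weak simulation* the answer is $y\overset{\hat a}{\Rightarrow}y'$, where $\hat\tau=\varepsilon$ and $\hat a=a$ otherwise.

The greatest (weak) simulation is the (weak) simulation preorder, and the greatest symmetric one is (weak) bisimilarity. The weak and strong notions agree on $\tau$-free processes. Branching bisimilarity is a weak simulation.

Let $\equiv_0$ be the universal relation. The *$n$-nested simulation preorder* $\sqsubseteq_n$ is the greatest simulation included in $\equiv_{n-1}$, and $\equiv_n$ is its kernel [6]. The simulation partition $P_{\mathrm{sim}}$ consists of the classes of $\equiv_1$.

**Effective Systems.** A system is *effective* if its states are coded by numbers and it comes with a region algebra [4, 8]. Regions are finite descriptions of sets of states, and they include $\Sigma$ and $I$. Algorithms are given for $\mathsf{pre}_a$, the Boolean operations, emptiness, membership, and selecting a successor of a state in a region.

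## 3 The Reachable Problem for a Compositional Semantics

A *probe* lets a process perform an extra action $c$ when its visible history is $w$, where $w\in\mathit{Act}\cup\{\varepsilon\}$. Formally, the transitions of $\Pi^c_w(x)$ are:

- $\Pi^c_w(x)\xrightarrow{\tau}\Pi^c_w(y)$ if $x\xrightarrow{\tau}y$;
- $\Pi^c_a(x)\xrightarrow{a}\Pi^c_\varepsilon(y)$ if $x\xrightarrow{a}y$;
- $\Pi^c_w(x)\xrightarrow{b}y$ if $x\xrightarrow{b}y$, with $b$ visible and $b\ne w$;
- $\Pi^c_\varepsilon(x)\xrightarrow{c}0$.

For $\tau$-free $x$, the probe $\Pi^c_\varepsilon$ just adds the branch $c.0$ to $x$, and $\Pi^c_a$ adds it to the $a$-successors of $x$.

**Definition 3.1 (Compositional Semantics).** Let $\sqsubseteq$ be a preorder on all processes, or on all $\tau$-free processes, with kernel $\equiv$. It is *compositional* if

- **(S1)** bisimilar processes are equivalent,

and, for all finite state processes $p\sqsubseteq q$:

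- **(S2)** $a.p+a.q+r\equiv a.q+r$ for every visible $a$ and finite state guarded sum $r$;
- **(S3)** $\Pi^c_w(p)\sqsubseteq\Pi^c_w(q)$ for every $w$ and every $c$ fresh for $p$ and $q$;
- **(S4)** every label offered by $p$ is offered by $q$.

It is *faithful* if $\Pi^c_\varepsilon(p)\sqsubseteq\Pi^c_\varepsilon(q)$ implies $p\sqsubseteq q$, for finite state $p,q$ and $c$ fresh for both. ◁

Two applications of (S2) give, for finite state processes,
$$p\equiv q\ \Longrightarrow\ a.p+r\equiv a.q+r. \tag{1}$$
For an equivalence satisfying (S1), condition (S2) says exactly this. The kernel of a compositional semantics is again compositional.

We call a semantics of $\tau$-free processes *modal* if it arises from a set $O$ of formulas
$$\varphi::=\mathsf{tt}\mid\mathsf{dead}\mid\langle a\rangle\varphi\mid\neg\varphi\mid\varphi\wedge\varphi$$
that contains $\psi$ whenever $\langle a\rangle\psi$ is a subformula of a member. Here $\mathsf{dead}$ holds at states without transitions, and $p\sqsubseteq q$ means that every formula of $O$ true at $p$ is true at $q$.

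**Proposition 3.2.** The semantics in the first three rows of the table in Section 1 are compositional. So are bisimilarity, weak bisimilarity and the weak simulation preorder. Those in the first two rows, other than completed trace and complete simulation, are faithful.

**Problem 3.3 (Reachable Problem, $\mathrm{Reach}(\sqsubseteq)$).**
GIVEN: An effective system on which $\equiv$ has finitely many blocks, these blocks as regions, the order that $\sqsubseteq$ induces on them, and a block $B$.
DECIDE: Is the principal ${\uparrow}B=\{y\mid\exists x\in B.\ x\sqsubseteq y\}$ reachable? ◁

Block reachability is the special case $\mathrm{Reach}(\equiv)$. We write $\mathrm{Reach}^{\mathrm{fin}}_k(\sqsubseteq)$ for the version with finite systems and at most $k$ blocks, where all data are Boolean matrices. As in [4, Problem 3.7], the supplied partition and order are promised to be correct.

The *block graph* $\Gamma$ has an edge $C\to C'$ when $C\cap\mathsf{pre}(C')\ne\varnothing$. Its initial vertices are the blocks meeting $I$.

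**Lemma 3.4 (Path Lifting).** Suppose that, in $G$, $x\sqsubseteq y$ and $x\to x'$ imply $y\to^*y'$ for some $y'\sqsupseteq x'$. Then ${\uparrow}B$ is reachable iff $\Gamma$ has a path from an initial vertex to a block inside ${\uparrow}B$. This condition is decidable for effective systems, and is in AC⁰ for finite systems with at most $k$ blocks, $k$ fixed.

Every weak simulation satisfies the hypothesis.

### 3.1 Undecidability for Infinite State Systems

An *obstruction* consists of finite state processes $p\sqsubseteq q$, a process $p'$ with $p\to^*p'$, and a visible label $\ell$, subject to the following condition. If $X$ is a new state with exactly the transitions
$$X\xrightarrow{\ell}X,\qquad X\xrightarrow{\ell}q,$$
then no state $z$ with $X\to^*z$ satisfies $p'\sqsubseteq z$.

For the construction, fix any finite state $p\sqsubseteq q$ and any $\ell$. Let $F$ be the finite system of states reachable from $X$ or $p$.

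Let $D$ be a directed graph with a start vertex $s$ and some marked vertices. Call $D$ *tame* if every vertex that can reach a marked vertex reaches only finitely many vertices and no cycle. The system $G_D$ is the disjoint union of $F$ and the vertices of $D$, with initial state $s$. Each vertex $v$ has $\ell$-transitions to its successors in $D$, to $X$, and to $q$. A marked vertex also has an $\ell$-transition to $p$.

**Lemma 3.5.** If $\sqsubseteq$ satisfies (S1) and (S2) and $D$ is tame, then $v\equiv X$ for every vertex $v$.

*Proof.* Pair $X$ with every vertex that reaches no marked vertex. Together with the identity on $F$, this is a bisimulation, so (S1) handles these vertices.

For the other vertices, use induction on the length of the longest path from $v$ in $D$. The successors of $v$ in $D$ are finite state and equivalent to $X$. By (1) and (S1), $v$ is equivalent to $\ell.X+\ell.q$ or to $\ell.X+\ell.q+\ell.p$. These two sums are equivalent by (S2), and the first is bisimilar to $X$. ∎

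Thus the partition of $G_D$ is that of $F$, with all vertices added to the block of $X$. The ordered quotient does not depend on $D$.

Now suppose that $p,q,p',\ell$ form an obstruction. If $s$ reaches a marked vertex, then $p'$ is reachable. Otherwise each reachable state is a vertex, hence equivalent to $X$, or is reachable from $X$. No such state lies above $p'$. Therefore
$$\text{the principal of }p'\text{ is reachable in }G_D\iff s\text{ reaches a marked vertex.}\tag{2}$$

Take for $D$ the graph of all configurations of a deterministic 2-counter machine. Start at its initial configuration and mark its halting configurations, which have no successors. This graph is tame. The system $G_D$ is effective, uniformly in the machine: a region is a Presburger set of configurations together with a subset of $F$. Since halting is undecidable [13], we have proved the following.

**Theorem 3.6.** If $\sqsubseteq$ satisfies (S1) and (S2) and has an obstruction, then $\mathrm{Reach}(\sqsubseteq)$ is undecidable. This holds already for finitely branching systems with one fixed ordered quotient.

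### 3.2 Complexity for Finite State Systems

Every finite acyclic graph is tame, and each bit describing $G_D$ is a constant or a bit describing $D$. Hence (2) is a projection from st-connectivity in acyclic graphs. That problem is NL-complete. It is also outside AC⁰, because parity [3] projects to it. Membership of our problem in NL is immediate.

**Theorem 3.7.** Under the hypotheses of Theorem 3.6, there is a $k$ such that $\mathrm{Reach}^{\mathrm{fin}}_k(\sqsubseteq)$ is NL-complete and is not in AC⁰.

## 4 The Semantics with a Solvable Reachable Problem

The absence of obstructions appears to be a weak property. It lets a transition be answered by a path of any length with any labels. Probes remove this freedom: after the transition, the probed process offers a fresh action, and the answering path can offer that action only if it has the same visible history.

**Lemma 4.1.** Let $\sqsubseteq$ be compositional and have no obstruction. On finite state processes, $\sqsubseteq$ is included in a weak simulation $Z$. Moreover, $Z$ is symmetric if $\sqsubseteq$ is symmetric, and equals $\sqsubseteq$ if $\sqsubseteq$ is faithful.

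**Theorem 4.2 (Extremality of Simulation and Bisimulation).** Let $\sqsubseteq$ be compositional. Assume that $\mathrm{Reach}(\sqsubseteq)$ is decidable, or that $\mathrm{Reach}^{\mathrm{fin}}_k(\sqsubseteq)$ is in AC⁰ for every $k$. Then, on finite state processes:

1. $\sqsubseteq$ is included in the weak simulation preorder.
2. If $\sqsubseteq$ is an equivalence, it is included in weak bisimilarity, and it equals bisimilarity on $\tau$-free processes.

Both bounds are attained: the weak simulation preorder and weak bisimilarity are compositional and satisfy both assumptions.

For equivalences, the conditions can be replaced by familiar ones. In the CSP composition $p\,\|_A\,q$, labels in $A$ synchronize and the other labels interleave. Relabelings need not be injective.

**Corollary 4.3.** Let $\equiv$ be an equivalence on $\tau$-free processes that contains bisimilarity and is a congruence for prefixing, choice, relabeling and CSP parallel composition. If $\mathrm{Reach}(\equiv)$ is decidable, then on finite state processes $\equiv$ is bisimilarity or the universal relation.

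For faithful semantics, either the block graph answers the question on all finite systems, or no algorithm answers it in general.

**Theorem 4.4 (Dichotomy).** Let $\sqsubseteq$ be compositional and faithful.

1. If $\sqsubseteq$ is a weak simulation on finite state processes, then every $\mathrm{Reach}^{\mathrm{fin}}_k(\sqsubseteq)$ is in AC⁰. If $\sqsubseteq$ is also modal, then $\mathrm{Reach}(\sqsubseteq)$ is decidable.
2. Otherwise, some $\mathrm{Reach}^{\mathrm{fin}}_k(\sqsubseteq)$ is NL-complete and $\mathrm{Reach}(\sqsubseteq)$ is undecidable.

**Corollary 4.5.** The table in Section 1 is correct.

The next example shows that Theorem 4.2 fails without (S3).

**Example 4.6.** Fix a visible label $a$. Prune a $\tau$-free system by deleting $x\xrightarrow{a}y$ whenever $y$ is dead and $x$ has an $a$-successor bisimilar to $a.0$. Call two processes equivalent if they are bisimilar after pruning. This identifies $a.a.0+a.0$ with $a.a.0$.

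Pruning respects bisimilarity and preserves offers. It also changes neither the dead states nor those bisimilar to $a.0$. Hence (S1), (S2) and (S4) hold. Each deleted transition can be replaced by two surviving transitions ending in a dead state, so Lemma 3.4 applies. Block reachability is therefore decidable for this equivalence. ◁

### 4.1 A Sharp Threshold for Nested Simulation

Nested simulations approach bisimilarity, and the number of blocks needed for undecidability grows accordingly. The case $n=1$ below is the two-block lower bound of [4].

**Theorem 4.7.** Let $n\ge1$. On $\tau$-free systems with at most $n$ blocks, $\mathrm{Reach}(\equiv_n)$ is decidable and its finite version is in AC⁰. With $n+1$ blocks and a single label, it is undecidable and its finite version is NL-complete.

## 5 The Limits for the Simulation Partition

There are two ways around the undecidability result of [4]. One can strengthen the finiteness hypothesis, or one can accept an overapproximation. For the first, the dividing line in our table is 2-nested simulation.

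**Theorem 5.1.** Consider effective $\tau$-free systems.

1. If $\equiv_2$ has finitely many blocks, the reachable blocks of $P_{\mathrm{sim}}$ are computable. No partition needs to be supplied.
2. Reachability of a block of $P_{\mathrm{sim}}$ remains undecidable when finite partitions are supplied for simulation, complete simulation, ready simulation, and all nine semantics in the first row of the table.

The hypothesis in item 1 is strictly weaker than a finite bisimulation partition. Indeed, backward search from a block of $\equiv_2$ terminates when the bisimulation partition is finite, so some of the hard instances in Theorem 4.7 for $n=2$ have an infinite one.

For overapproximations we use the setting of [4]. Let $\sqsubseteq$ be the greatest simulation included in an initial preorder $R_i$. An *input* is an effective system with its finite partition $P_{\mathrm{sim}}$ and the order on the blocks. On termination, Algorithms 1 and 2 of [4] report the blocks
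$$\mathrm{Over}(G)=\{B\mid{\uparrow}B\text{ is reachable}\}.$$
Call $B$ *persistent* if ${\uparrow}B$ meets $\mathsf{post}^n(I)$ for infinitely many $n$, and define
$$\mathrm{Opt}(G)=\{B\mid B\text{ is reachable or persistent}\}\subseteq\mathrm{Over}(G).$$

Call two inputs *twins* if their ordered quotients can be identified so that their reachable parts are bisimilar, by a bisimulation that matches initial states and respects blocks. Twins have the same reachable blocks and the same persistent blocks.

**Theorem 5.2 (Optimal Overapproximation).**

1. For an input with $N$ blocks, $\mathrm{Opt}(G)$ is computable with $O(|L|N^2)$ region operations.
2. Let $\mathcal A$ be an algorithm whose output, whenever it halts, includes all reachable blocks. Every input $G$ has a twin on which $\mathcal A$ diverges or returns a superset of $\mathrm{Opt}(G)$.

Thus $\mathrm{Opt}$ is the least computable sound approximation that gives the same answer on twins.

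**Example 5.3.** If every initial state lies on a cycle, then $\mathrm{Opt}(G)=\mathrm{Over}(G)$, so the answer of [4] is optimal in this sense.

In contrast, take the initial state $a.(b_1+\dots+b_k)$, with $k\ge1$, and include the states $\sum_{j\in J}b_j$ for all $J\subseteq\{1,\dots,k\}$. With universal $R_i$, the set $\mathrm{Over}(G)$ has $2^k+1$ blocks, whereas $\mathrm{Opt}(G)$ consists of the three reachable ones. ◁

## 6 Conclusion and Future Work

Among compositional semantics, compared on finite state processes, weak simulation is the coarsest preorder with computable reachable principals, and weak bisimilarity is the coarsest equivalence with computable reachable blocks. Without silent steps, these are the two relations treated in [4] and [11].

Two questions remain open here:

- Our positive entries assume that the partition is given. For branching bisimilarity, it remains to interleave its computation efficiently with reachability.
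- Example 4.6 shows that more equivalences become tractable without (S3). A classification over a fixed alphabet, where probes are unavailable, would need a different argument.

## A The Standard Semantics

We use the standard modal characterizations [1, 5, 6]. A *refusal* is a finite conjunction of formulas $\neg\langle a\rangle\mathsf{tt}$. A *ready condition* may also have conjuncts $\langle a\rangle\mathsf{tt}$. Each language below is generated from $\mathsf{tt}$ by the modalities $\langle a\rangle$ and the listed constructs.

| Semantics | Additional constructs |
|---|---|
| trace | none |
| completed trace | $\mathsf{dead}$ |
| failures; readiness | refusals; ready conditions |
| failure trace; ready trace | $\kappa\wedge\varphi$, with $\kappa$ a refusal; a ready condition |
| possible worlds | $\kappa\wedge\bigwedge_{a\in A}\langle a\rangle\varphi_a$, with $\kappa$ a refusal and $A$ finite |
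| impossible futures | conjunctions of negated trace formulas |
| possible futures | conjunctions of trace formulas and their negations |
| simulation | $\wedge$ |
| complete simulation | $\wedge$, $\mathsf{dead}$ |
| ready simulation | $\wedge$, refusals |
| $(n+1)$-nested simulation | $\wedge$, negations of $n$-nested formulas |
| bisimilarity | $\wedge$, $\neg$ |

For the last five rows we use the usual relational definitions on infinite systems. These relations are simulations, and they agree with the modal definitions on finite state processes.

A *coupled simulation* is a weak simulation $Z$ such that $x\,Z\,y$ implies $y\overset{\varepsilon}{\Rightarrow}y'$ for some $y'\,Z\,x$. Coupled similarity is the kernel of the greatest one.

**Proof of Proposition 3.2.** Conditions (S1) and (S4) are immediate in all cases.

Consider a language $O$ from the table. Its formulas are Boolean combinations of $\mathsf{dead}$ and of formulas $\langle b\rangle\psi$ with $\psi\in O$. If $p\sqsubseteq q$, the sums $a.p+a.q+r$ and $a.q+r$ agree on each of these. This proves (S2).

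Each grammar has the following property, by inspection. Replacing occurrences of $\langle c\rangle\psi$ or $\mathsf{dead}$ by truth values yields a formula equivalent to a member of $O$ or to false.

Given $\varphi\in O$, consider the occurrences whose enclosing modalities spell $w$. Among them, replace $\mathsf{dead}$ by false and $\langle c\rangle\psi$ by the value of $\psi$ at $0$. The resulting formula $\varphi'$ satisfies $\Pi^c_w(x)\models\varphi\iff x\models\varphi'$ whenever $c$ is fresh for $x$. This proves (S3).

If $\varphi$ does not use $\mathsf{dead}$, replace every $\langle c\rangle\psi$ by false to obtain $\varphi^\circ$. Then $x\models\varphi\iff\Pi^c_\varepsilon(x)\models\varphi^\circ$, which proves faithfulness.

For the three weak semantics, let $Z$ be the greatest weak simulation, symmetric weak simulation, or coupled simulation, respectively. Adding the pair of sums in (S2) and its converse to $Z$ gives a relation of the same kind.

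For (S3), restrict $Z$ to the states reachable from $p$ or $q$. Add $(0,0)$ and the pairs $(\Pi^c_u(x),\Pi^c_u(y))$ for $x\,Z\,y$ and $u\in\{w,\varepsilon\}$. Silent steps do not change a probe, and equal visible steps change it equally on both sides. Hence this too is a relation of the same kind. ∎

## B Proofs

**Proof of Lemma 3.4.** A path of $G$ projects to a path of $\Gamma$.

Conversely, we show by induction along a path from an initial vertex that ${\uparrow}C$ is reachable for each block $C$ on it. This is clear for the first block. Let $C\to C'$ be witnessed by $x\to x'$, and let $y\in{\uparrow}C$ be reachable. Then $x\sqsubseteq y$, so $y$ reaches some $y'\sqsupseteq x'$, and $y'\in{\uparrow}C'$. Finally, $C\subseteq{\uparrow}B$ implies ${\uparrow}C\subseteq{\uparrow}B$.

The region operations compute $\Gamma$. For finite systems, each edge bit and each initial vertex bit of $\Gamma$ is an OR of ANDs of input bits. For fixed $k$, the answer depends on constantly many such bits, the order, and the target. ∎

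**Proof of Lemma 4.1.** For a sequence $\gamma=c_1\cdots c_k$ of distinct labels fresh for $x$, write
$$x^\gamma=\Pi^{c_k}_\varepsilon(\cdots\Pi^{c_1}_\varepsilon(x)\cdots).$$
This process has a $\tau$-transition to $y^\gamma$ for each $x\xrightarrow{\tau}y$, the visible transitions of $x$, and a $c_i$-transition to $0$ for each $i$.

For finite state $x,y$, define $x\,Z\,y$ if $x^\gamma\sqsubseteq y^\gamma$ for some such $\gamma$ fresh for both. Taking $\gamma$ empty shows that $Z$ includes $\sqsubseteq$. Clearly $Z$ is symmetric if $\sqsubseteq$ is. If $\sqsubseteq$ is faithful, the probes can be removed one at a time, so $Z$ equals $\sqsubseteq$.

It remains to show that $Z$ is a weak simulation. Let $x^\gamma\sqsubseteq y^\gamma$ and $x\xrightarrow{a}x'$. Choose distinct labels $c,\ell$ fresh for $x^\gamma$ and $y^\gamma$, and put
$$p=\Pi^c_{\hat a}(x^\gamma),\qquad q=\Pi^c_{\hat a}(y^\gamma).$$
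By (S3), $p\sqsubseteq q$. Let $\delta=\gamma c$ if $a=\tau$, and $\delta=c$ otherwise. In both cases $p\xrightarrow{a}p'$, where $p'=(x')^\delta$, and $p'$ offers $c$.

Since $p,q,p',\ell$ do not form an obstruction, some $z$ reachable from $X$ satisfies $p'\sqsubseteq z$. By (S4), $z$ offers $c$. The state $X$ offers only $\ell$, so $z$ is reachable from $q$. We list the states reachable from $q$.

- If $a=\tau$, they are the states $(y')^{\gamma c}$ with $y\overset{\varepsilon}{\Rightarrow}y'$, together with $0$ and states reachable from $y$.
- If $a$ is visible, then $a$ does not occur in $\gamma$. The states are those of the form $(y')^c$ with $y\overset{a}{\Rightarrow}y'$, together with states $\Pi^c_a((y'')^\gamma)$, possibly $0$, and states reachable from $y$.

In each case only the first kind offers $c$. Hence $z=(y')^\delta$ with $y\overset{\hat a}{\Rightarrow}y'$. Since $\delta$ is fresh for $x'$ and $y'$, we obtain $x'\,Z\,y'$. ∎

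**Proof of Theorem 4.2.** Either assumption excludes obstructions, by Theorems 3.6 and 3.7. Lemma 4.1 then gives both inclusions. On $\tau$-free processes weak bisimilarity is bisimilarity, and (S1) gives the reverse inclusion. The last assertion follows from Proposition 3.2 and Lemma 3.4. ∎

**Proof of Corollary 4.3.** Condition (S1) is assumed, and (S2) follows from the congruence property.

For (S3), let $A$ be the set of labels reachable from $p$ or $q$, and let $U$ be a single state with a loop for each label in $A$. For $x\in\{p,q\}$, the process $\Pi^c_w(x)$ is bisimilar to $x\,\|_A\,\Pi^c_w(U)$. Thus (S3) holds. If (S4) also holds, apply Theorem 4.2.

Otherwise there are finite state $p\equiv q$ such that $p$ offers some $a$ and $q$ does not. Composing both with $a.0$, synchronized on all their labels, gives $a.0\equiv0$.

Let $r$ be finite state and let $c$ be fresh for it. Relabeling gives $c.0\equiv0$. Composing with $c.r$, synchronized on $\{c\}$, gives $c.r\equiv0$. Relabeling $c$ to any $b$ gives $b.r\equiv0$. Every finite state process is bisimilar to a finite sum of such terms, so it is equivalent to $0$. ∎

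**Proof of Theorem 4.4.** In case 2, Lemma 4.1 shows that there is an obstruction, and Theorems 3.6 and 3.7 apply. In case 1, the AC⁰ bound is Lemma 3.4.

Suppose in addition that $\sqsubseteq$ is modal, with language $O$. We show by a standard filtration argument that it is a simulation on every system $G$ with finitely many blocks. Lemma 3.4 then completes the proof.

Let $x\sqsubseteq y$ and $x\xrightarrow{a}x'$ in $G$. Choose a finite set $S$ that contains $x,y$ and meets every block. Choose a map $\rho:\Sigma\to S$ with $\rho(z)\equiv z$. Form a finite system with states $\tilde z$, for $z\in S$, and a transition $\tilde z\xrightarrow{b}\widetilde{\rho(z')}$ for each $z\xrightarrow{b}z'$.

We claim that $\tilde z$ and $z$ agree on every formula of $O$, by induction on modal depth. They agree on $\mathsf{dead}$. For $\psi\in O$ of smaller depth,
$$\widetilde{\rho(z')}\models\psi\iff\rho(z')\models\psi\iff z'\models\psi,$$
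so they agree on $\langle b\rangle\psi$. Boolean combinations then give the claim.

Thus $\tilde x\sqsubseteq\tilde y$. As $\sqsubseteq$ is a simulation on this finite system, there is a transition $y\xrightarrow{a}y'$ with $\widetilde{\rho(x')}\sqsubseteq\widetilde{\rho(y')}$. By the claim, $x'\sqsubseteq y'$. ∎

**Proof of Corollary 4.5.** Each positive entry concerns a relation that is a weak simulation on every system, so Lemma 3.4 applies. For the negative entries we use Proposition 3.2 and Theorem 4.2.

The equivalences in the first two rows are strictly coarser than bisimilarity on finite $\tau$-free processes [1, 5, 6]. Coupled similarity identifies $\tau.a+\tau.(\tau.b+\tau.c)$ and $\tau.a+\tau.b+\tau.c$, which are not weakly bisimilar [14].

It remains to see that no preorder in the first row is included in the simulation preorder. Put
$$u=a.(b.c+b.d),\qquad v=a.b.c+a.b.d,\qquad [x,y]=f.x+g.y. \tag{3}$$
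The first seven semantics identify $u$ and $v$, but $v$ does not simulate $u$. Next, the processes $e.[u,u]+e.[v,v]$ and $e.[u,v]+e.[v,u]$ reach states with the same trace sets after each word. Hence the two futures semantics identify them, although the second does not simulate the first. ∎

**Proof of Theorem 4.7.** Suppose that $\equiv_n$ has at most $n$ blocks on $G$. In the chain ${\equiv_0}\supseteq\dots\supseteq{\equiv_n}$, two consecutive members $\equiv_k$ and $\equiv_{k+1}$ must coincide on $G$. Since
$${\equiv_{k+1}}\subseteq{\sqsubseteq_{k+1}}\subseteq{\equiv_k},$$
the simulation $\sqsubseteq_{k+1}$ is symmetric on $G$. It is therefore bisimilarity, and so is $\equiv_n$. Lemma 3.4 applies.

For the lower bound, take states $t_0,\dots,t_n$ over a single label, arranged like the Rieger–Nishimura ladder. The state $t_0$ is dead. For $k\ge1$, the successors of $t_k$ are $t_k$ and $t_0,\dots,t_{k-2}$.

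Add the vertices $V$ and the edges of a graph $D$, whose start vertex is the initial state. Give each vertex transitions to $t_n$ and to $t_0,\dots,t_{n-2}$. Give each marked vertex a further transition to $t_{n-1}$. Then $t_{n-1}$ is reachable iff a marked vertex is.

Put $W_k=V\cup\{t_k,\dots,t_n\}$. We prove two facts by induction on $k\le n$:

1. All states of $W_k$ are $\equiv_k$-equivalent.
2. The states $t_0,\dots,t_k$ are pairwise inequivalent under $\equiv_k$.

Both are trivial for $k=0$. For $k\ge1$, let $Z_k=\mathrm{Id}\cup(W_{k-1}\times W_k)$. Every state of $W_k$ has transitions to $t_0,\dots,t_{k-2}$ and a transition into $W_k$. So it can copy a move to $t_j$ with $j\le k-2$. Every other move ends in $W_{k-1}$ and can be answered by a move into $W_k$. Thus $Z_k$ is a simulation. By induction it is included in $\equiv_{k-1}$, hence in $\sqsubseteq_k$. This proves the first fact.

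For the second, we have $t_k\equiv_{k-1}t_{k-1}$, so by induction it suffices to show $t_k\not\sqsubseteq_k t_{k-1}$. For $k=1$ this holds because $t_0$ is dead. For $k\ge2$, the move $t_k\to t_{k-2}$ needs an answer that is $\equiv_{k-1}$-equivalent to $t_{k-2}$. The successors of $t_{k-1}$ lie in $\{t_0,\dots,t_{k-1}\}\setminus\{t_{k-2}\}$, so by induction none qualifies.

The blocks of $\equiv_n$ are therefore $\{t_0\},\dots,\{t_{n-1}\}$ and $W_n$. Choosing $D$ as in Sections 3.1 and 3.2 gives both lower bounds. ∎

**Proof of Theorem 5.1.** *Item 1.* Since ${\equiv_2}\subseteq{\equiv_1}$, the partition $P_{\mathrm{sim}}$ is finite. A finite simulation partition of an effective system is computable, by closing $\{\Sigma\}$ under the operators $\mathsf{pre}_a$ and intersection ([7]; [8, Theorem 2A]).

Each block $B\in P_{\mathrm{sim}}$ is upward closed for $\sqsubseteq_2$, and $\mathsf{pre}$ preserves this property because $\sqsubseteq_2$ is a simulation. Hence the increasing sets $\bigcup_{j\le m}\mathsf{pre}^j(B)$ are unions of blocks of $\equiv_2$. They stabilize, and $B$ is reachable iff their limit meets $I$.

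*Item 2.* Let $\equiv$ be the intersection of ready similarity and possible futures equivalence. It satisfies (S1) and (S2). By the languages in Appendix A, it refines all twelve equivalences in the statement; over a finite alphabet, $\mathsf{dead}$ is a refusal. With the notation (3), put
$$q=e.[u,u]+e.[v,v],\qquad p=e.[u,u]+e.[v,v]+e.[u,v].$$

The process $u$ ready simulates $v$, so $[u,u]$ ready simulates $[u,v]$. By (S2), $p$ and $q$ are ready similar. They also reach states with the same trace sets after each word. Thus $p\equiv q$.

Build $G_D$ from $p,q$, a fresh label $\ell$, and a counter machine. By Lemma 3.5, all configurations are $\equiv$-equivalent to $X$. Hence all twelve partitions are finite and can be read off the fixed system $F$.

The only states reachable from $X$ that offer $f$ are $[u,u]$ and $[v,v]$. Neither is simulation equivalent to $[u,v]$, because $v$ does not simulate $u$. So the simulation block of $[u,v]$ is reachable iff the machine halts. ∎

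**Proof of Theorem 5.2.** *Item 1.* Since $\sqsubseteq$ is a simulation, the argument of Lemma 3.4 preserves path lengths. Thus ${\uparrow}B$ meets $\mathsf{post}^n(I)$ iff $\Gamma$ has a path of length $n$ from an initial vertex to a block inside ${\uparrow}B$.

A path of length at least $N$ contains a cycle, which can be repeated. Hence $B$ is persistent iff such a path of length at least $N$ exists, and this can be read off $\Gamma$.

A reachable block that is not persistent is therefore reached in fewer than $N$ steps. The tests $I\cap\mathsf{pre}^n(B)\ne\varnothing$, for $n<N$, find all these blocks. The total cost is $O(|L|N^2)$ region operations.

*Item 2.* Fix a state $r_B$ in each block $B$. Let $G^+$ be $G$ with the additional transitions $x\xrightarrow{a}r_B$ for all $x\in\mathsf{pre}_a({\uparrow}B)$. It is effective, since
$$\mathsf{pre}^+_a(Y)=\mathsf{pre}_a(Y)\cup\bigcup_{B:\,r_B\in Y}\mathsf{pre}_a({\uparrow}B),$$
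and the added successors of a state can be listed.

For a deterministic 2-counter machine $M$, let $K$ be its set of configurations and $c_0$ its initial one. Let $\mathit{next}(c)$ be the successor of $c$, or $c$ itself if there is none.

Define $G_M$ on $\Sigma\times K$, with initial states $I\times\{c_0\}$ and with $R_i$ applied to first components. There is a transition
$$(x,c)\xrightarrow{a}(y,\mathit{next}(c))$$
if $x\xrightarrow{a}y$ in $G$, or if $c$ is halting and $x\xrightarrow{a}y$ in $G^+$. Finite unions of products of regions of $G$ with Presburger sets form a region algebra for $G_M$, computable from $M$.

The relation $\{(x,(x,c))\}$ is a simulation from $G$ to $G_M$. The relation $\{((x,c),z)\mid x\sqsubseteq z\}$ is a simulation in the other direction, because each added transition ends below the target of an original transition with the same source and label. Both relations respect $R_i$. Consequently,
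$$(x,c)\sqsubseteq(y,d)\iff x\sqsubseteq y.$$
The blocks of $G_M$ are thus the sets $B\times K$, ordered as in $G$.

If $M$ does not halt, no added transition is reachable. Projection to the first component then shows that $G_M$ is a twin of $G$.

Suppose that $M$ halts after $m$ steps. Every block reachable in $G$ is reachable in $G_M$. If $B$ is persistent, choose a path $x_0\to\dots\to x_n$ in $G$ with $x_0\in I$, $x_n\in{\uparrow}B$ and $n>m$. Its first $n-1$ steps lift to a path ending in $(x_{n-1},c)$ with $c$ halting. An added transition then reaches $(r_B,c)$. So every block of $\mathrm{Opt}(G)$ is reachable in $G_M$.

If item 2 failed for $G$, then for every nonhalting $M$ the algorithm $\mathcal A$ would halt on $G_M$ and omit a block of $\mathrm{Opt}(G)$. By soundness, it never does so for a halting $M$. Nonhalting would then be semidecidable, a contradiction. ∎
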